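# Power Laws and a Locking Transition in the Matthew Effect of Co-Evolving Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models that train on each other's outputs lose diversity together. In the text–image system of Gao and Li, rare texts lose image diversity faster than popular ones, and narrow image distributions speed up the loss of texts. These two effects have been analyzed one at a time. We ask what they produce together: when the probability of a text has fallen to $p$, how much image diversity is left? Let $\kappa$ be the ratio of image updates to text updates, $d$ the image dimension, and $N$ the batch size. We prove three results as $N\to\infty$. First, for every $\kappa>0$, a single text takes over within $O(N)$ steps, with no separation assumption on the image means. Second, the $k$th principal standard deviation of each losing text is $p^{k\gamma+o(1)}$, where $\gamma=\max\{\kappa,\,2/(d(d+1))\}$, until it freezes at $N^{-k\gamma+o(1)}$. Third, the corner in $\gamma$ is a phase transition. Below it, the probability of a losing text locks to the volume of its image distribution, up to factors that are bounded in probability.

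## 1 Introduction

A generative model that is repeatedly retrained on its own samples tends to collapse [1, 14]. For a single discrete or Gaussian model, the speed of this collapse is well understood [3, 15]. Much less is known when two models of different kinds supply each other's training data.

Gao and Li [6] introduced a tractable system of this type. A categorical text model prompts a Gaussian image model. The image model is refitted to its own outputs, and the text model is replaced by the average posterior of the generated images. They found two effects. With the text probabilities held fixed, the images of rarer texts contract faster, which they call a *Matthew effect*. With well-separated means and very many image updates per text update, the text model loses diversity at nearly the largest possible rate.

Under an ordinary training schedule, neither model is fixed on the time scale of the other. A text that becomes rare is harder to recognize from its images, and this slows its decline. Meanwhile its images contract, which makes it easier to recognize. This competition raises three questions. (i) *Does the image model accelerate text collapse even when it is updated infrequently?* (ii) *When the probability of a text has fallen to $p$, how much image diversity does it have left?* (iii) *Which of the two models sets the pace?* We answer them for the finite-sample training procedure itself, with any fixed number of texts and in any dimension.

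### 1.1 Contributions

(i) *Any positive rate of image training changes the time scale of text collapse.* One text takes over in $O(N)$ steps, whereas a frozen image model with a common covariance needs at least order $N\log N$ steps (Theorem 3.2). The mean separation assumed in [6] is replaced by a limit law for the means (Theorem 3.1).

(ii) *The Matthew effect is a power law with explicit exponents.* We find the exponent of every covariance eigenvalue, uniformly in time (Theorem 4.1). It follows that the Matthew effect reverses at a sharp time of order $N\log N$ (Corollary 4.2).

(iii) *The feedback loop has a phase transition.* If there are more than $d(d+1)/2$ text updates per image update, probability and image volume lock together (Theorem 5.1). The same ratio is the exact threshold for losing texts to decline at full speed (Theorem 5.2).

### 1.2 Notations

Vectors and matrices are bold, and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive constants independent of $N$ and of time.

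The letter $\Xi$ denotes a random variable in $[1,\infty]$ that **does not depend on time and is bounded in probability**:
$$\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\mathbb P(\Xi>\Lambda)=0 .$$
Like $C$, it may depend on fixed parameters such as $\varepsilon$, and it may change between occurrences. Thus a bound involving $\Xi$ holds with a deterministic constant, simultaneously at all the stated times, with probability as close to one as desired.

## 2 Problem Setup: Co-Evolving System and Diagnostic Measures

We recall the training procedure in Section 2.1 and define the quantities we track in Section 2.2.

### 2.1 The Training Procedure

There are $K\ge2$ texts $x_1,\dots,x_K$. After $s$ updates, text $x_i$ has probability $p_s(x_i)$ and image density $q_s(\cdot|x_i)=\mathcal N(\boldsymbol\mu_s(x_i),\boldsymbol\Sigma_s(x_i))$ on $\mathbb R^d$. Write $r_s=\sum_ip_s(x_i)q_s(\cdot|x_i)$. Each update draws $N$ independent text–image pairs from the current models.

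- A **text update** uses the images $\mathbf y^{(1)},\dots,\mathbf y^{(N)}$ and sets
$$p_{s+1}(x_i)=\frac1N\sum_{j=1}^NZ_i(\mathbf y^{(j)}),\qquad Z_i(\mathbf y)=\frac{p_s(x_i)q_s(\mathbf y|x_i)}{r_s(\mathbf y)}.\tag{1}$$
- An **image update** replaces $\boldsymbol\mu_s(x_i)$ and $\boldsymbol\Sigma_s(x_i)$ by the sample mean and unbiased sample covariance of the $N_i$ images drawn for $x_i$.

A macro time step consists of $M\ge1$ text updates followed by $L\ge1$ image updates, so macro time $t$ corresponds to $s=(M+L)t$. This is Algorithm 1 of [6] with a constant schedule.

One convention is needed. If $N_i\le d$, the sample covariance is undefined or singular, and (1) would have no meaning at the next step. We then leave the image model of $x_i$ unchanged.

The numbers $K,d,M,L$ and the initial state are fixed as $N\to\infty$. The initial probabilities are positive and the initial covariances are positive definite. The initial means are arbitrary and may coincide. We put
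$$\kappa=\frac LM,\qquad m=\frac{d(d+1)}2,\qquad\gamma=\max\Big\{\kappa,\frac1m\Big\}.$$

### 2.2 Diagnostic Measures

We omit $x_i$ when discussing a single text. Let $\sigma_{1,s}\ge\dots\ge\sigma_{d,s}$ be the eigenvalues of $\boldsymbol\Sigma_s^{1/2}$. The *image diversity* of [6] is $D_s=\sum_k\sigma_{k,s}$, and the *image volume* is $V_s=\prod_k\sigma_{k,s}$. Since a batch cannot resolve probabilities below $1/N$, we measure popularity by
$$P_s=p_s+1/N .$$

The *self-recognition* of a text is the mean posterior weight that it receives from its own images, $z_s=\int Z_i(\mathbf y)q_s(\mathbf y|x_i)\,\mathrm d\mathbf y$. Put $w_s=z_s-p_s$. Under $r_s$, the variable $Z_i$ has mean $p_s$ and second moment $p_sz_s$. Hence $p_s$ is a martingale for the natural filtration $(\mathcal F_s)$, and at a text update
$$\operatorname{Var}(p_{s+1}|\mathcal F_s)=\frac{p_sw_s}{N},\qquad0\le w_s\le1-p_s.\tag{2}$$
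The largest value, $w_s=1-p_s$, is that of Wright–Fisher resampling, where the text behind each image is observed. The sum of (2) over all texts is the expected loss of text diversity studied in [6].

## 3 Collapse of the Fully Coupled System

In this section we describe where the image models end up and how long the competition between texts lasts. All proofs are in Appendix B.

### 3.1 Separation of the Image Means

Contraction makes a text recognizable only if no other text contracts to the same point. The first theorem excludes this.

**Theorem 3.1 (Limit law of the image means).** *Each $\boldsymbol\mu_s(x_i)$ converges almost surely as $s\to\infty$. As $N\to\infty$, the limits converge jointly in distribution to*
$$\boldsymbol\mu_0(x_i)+e_i^{-1/2}\,\boldsymbol\Sigma_0(x_i)^{1/2}\boldsymbol\xi_i,\qquad1\le i\le K,$$
*where the $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\mathbf I)$ and the standard exponential variables $e_i$ are all independent.*

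These are independent Student distributions with two degrees of freedom. They do not involve the initial probabilities or the schedule. In particular, the limit shows no Matthew effect in the final fidelity $\|\boldsymbol\mu_\infty-\boldsymbol\mu_0\|_2$.

### 3.2 The Time Scale of Text Collapse

We say that a text *wins* if $p_\infty=1$ and *loses* if $p_\infty=0$.

**Theorem 3.2 (Collapse in $O(N)$ steps).** *With probability tending to one, one text wins, all others lose, and the image model of each losing text changes only finitely often. The probability that $x_i$ wins tends to $p_0(x_i)$. Every losing text satisfies*
$$p_s\le\Xi/N\qquad\text{for all }s\ge\Xi N.$$

For comparison, suppose that $L=0$ and all texts have the same covariance. Then $P_s\ge\Xi^{-1}e^{-Cs/N}$ (Remark 1 in Appendix B), so reaching probability $O(1/N)$ takes at least order $N\log N$ steps. Any fixed $\kappa>0$ removes the logarithm.

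## 4 The Power Law of the Matthew Effect

We now relate the image diversity of a text to its probability, and then compare the losing texts with the winner.

### 4.1 Image Diversity as a Function of Popularity

**Theorem 4.1 (Power law for losing texts).** *Fix $\varepsilon>0$. For every losing text, every $1\le k\le d$, and all $0\le s\le\infty$,*
$$\Xi^{-1}P_s^{\,k\gamma+\varepsilon}\le\sigma_{k,s}\le\Xi\,P_s^{\,k\gamma-\varepsilon}.\tag{3}$$
*In particular, with $o(1)$ terms that vanish in probability,*
$$\sigma_{k,\infty}=N^{-k\gamma+o(1)},\qquad D_\infty=N^{-\gamma+o(1)},\qquad V_\infty=N^{-\max\{\kappa m,1\}+o(1)}.$$

The theorem has three implications. First, the exponents do not depend on the corpus size or on the initial geometry. Second, the collapse is strongly anisotropic. In the setting $d=2$, $M=L=1$ simulated in [6], the two axes of a losing text scale as $p$ and $p^2$. Third, $\gamma$ does not tend to zero with $\kappa$. Updating the image model less often protects the images of losing texts only until $\kappa=1/m$. Further reductions leave the exponents unchanged.

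### 4.2 Reversal of the Matthew Effect

A losing text eventually stops receiving enough samples to be refitted, while the winner continues to contract.

**Corollary 4.2 (Sharp reversal time).** *Let $t_*=(2\gamma/L)\,N\log N$. Fix $\varepsilon\in(0,1)$ and a sequence $\omega_N\to\infty$. With probability tending to one, the winning text has the largest image diversity at all macro times $\omega_NN\le t\le(1-\varepsilon)t_*$, and the smallest at all macro times $t\ge(1+\varepsilon)t_*$.*

This corollary, like the other statements about the final state, uses the convention of Section 2.1 that an undersampled text keeps its image model.

## 5 Locking of Text Probability to Image Volume

The corner in $\gamma$ comes from the feedback between the two models. The following heuristic explains it and is not used in the proofs.

Let a clock advance by $1/(Np)$ at each text update. On this clock, $\log p$ has drift $-w/2$ and $\log V$ has drift $-\kappa m/2$. Hence
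$$\text{drift of }\log(p/V)\approx\tfrac12(\kappa m-w).$$
The ratio $p/V$ measures the height of the text's peak in the mixture density. A rare text therefore has $w\approx0$ when $p/V$ is small, and $w\approx1$ when $p/V$ is large. If $\kappa m>1$, the drift is always positive and the text becomes perfectly recognizable. If $\kappa m<1$, the drift is restoring from both sides.

### 5.1 The Locked Phase

For a deterministic sequence $\delta_N\in(0,1)$, let $T$ be the first $s$ with $p_s\le\delta_N$.

**Theorem 5.1 (Locking under slow image training).** *Suppose that $\kappa m<1$. For every such sequence, every losing text satisfies*
$$\Xi^{-1}P_T\le V_T\le\Xi P_T\qquad\text{and}\qquad\frac1{\Xi N}\le V_\infty\le\frac{\Xi}{N}.$$

There is no $\varepsilon$ in these exponents. Probability and volume each fall by a factor of order $N$, while their ratio at any prescribed level stays of order one. For $\kappa m>1$, Theorem 4.1 shows instead that $NV_\infty$ vanishes polynomially.

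### 5.2 The Threshold for Full Acceleration

By (2), $w_s$ measures the speed of a rare text relative to Wright–Fisher resampling. We can identify its average along the decline. Here and below, $\sum'$ denotes a sum over text updates only.

**Theorem 5.2 (Average speed of a losing text).** *Suppose that $\delta_N\to0$ and $N\delta_N\to\infty$. For every losing text,*
$$\frac{\sum'_{s<T}w_s/P_s}{\sum'_{s<T}1/P_s}\longrightarrow\min\Big\{1,\ \frac LM\cdot\frac{d(d+1)}2\Big\}\qquad\text{in probability}.$$

Gao and Li [6, Section 4.2] obtain nearly maximal speed in a single step by taking the number of image updates very large. In the averaged sense above, one image update per $d(d+1)/2$ text updates is necessary and sufficient. Below that rate, the image model sets the pace of the text model.

## 6 Related Work

We review empirical and theoretical work on collapse, and then credit the classical ideas used in the proofs.

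### 6.1 Empirical studies

Loss of diversity under recursive training was documented in [1, 14]. Degradation under repeated conversion between images and text was observed in [4]. The simulations in [6] show both acceleration and the Matthew effect in the system studied here. Our results are theoretical, and we report no new experiments.

### 6.2 Theoretical studies

The closest work is [6], to which the model, the martingale property of $p_s$, and the two qualitative effects are due. Its Matthew theorem compares contraction rates at a given probability vector. It does not follow probabilities and covariances jointly.

For single models, Bertrand et al. [3] prove exponential contraction of a Gaussian. Suresh, Thangaraj and Khandavally [15] give rates for discrete distributions, one-dimensional Gaussians, and a symmetric mixture with fixed weights. The Wright–Fisher view of text collapse is developed in [7, 13].

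For interacting models, Wu, Zhou and Su [17] characterize collapse of regression and M-estimators through the interaction graph, and Wei, Zhang and Zhang [16] study stability and diversity in networks of generative models. We know of no earlier result that gives the joint scaling of a vanishing component's weight and covariance, or the transition at $\kappa m=1$.

### 6.3 Comparison with classical processes

The ratios $1:2:\dots:d$ in (3) are those of the Lyapunov exponents of Gaussian matrix products with many degrees of freedom; compare Newman [12]. The new quantity is their common factor $\gamma$. The clock $\sum1/(Np)$ is a discrete Lamperti time change [9].

The Student law in Theorem 3.1 is the one suggested by Dufresne's identity [5] and by hitting distributions of hyperbolic Brownian motion [2]. We prove it directly, because the sample sizes here depend on the past of all $K$ image models. The periodic correction in Lemma 3 is an instance of the perturbed Lyapunov function method [8].

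## 7 Conclusion

In the fully coupled system, (i) any positive rate of image training leads to text collapse in $O(N)$ steps; (ii) the image diversity of a losing text is an explicit power of its probability; and (iii) slow image training locks that probability to the image volume.

At the critical ratio $\kappa m=1$, Theorem 4.1 gives $V_\infty=N^{-1+o(1)}$, but we have not determined the subpolynomial factor. It would also be interesting to let $K$ or $d$ grow with $N$, and to find out whether locking occurs for richer image models.

## References

[1] S. Alemohammad et al. Self-consuming generative models go MAD. *ICLR*, 2024.

[2] P. Baldi, E. Casadio Tarabusi, A. Figà-Talamanca, M. Yor. Non-symmetric hitting distributions on the hyperbolic half-plane and subordinated perpetuities. *Rev. Mat. Iberoam.* 17:587–605, 2001.

[3] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

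[4] J. Conde et al. Analyzing recursiveness in multimodal generative artificial intelligence: stability or divergence? Preprint, 2024.

[5] D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*, 1990.

[6] W. Gao, M. Li. Convergence dynamics and stabilization strategies of co-evolving generative models. arXiv:2503.08117, 2025.

[7] G. F. Gilestro. The evolution of sex for artificial intelligence: a population-genetic framework for multigenerational model populations. arXiv:2609.18560, 2026.

[8] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[9] J. Lamperti. Semi-stable Markov processes I. *Z. Wahrsch. Verw. Gebiete* 22, 1972.

[10] E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13, 1977.

[11] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

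[12] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.

[13] S. Riis. Drift and selection in LLM text ecosystems. arXiv:2604.08554, 2026.

[14] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.

[15] A. T. Suresh, A. Thangaraj, A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.

[16] X. Wei, Y. Zhang, X. Zhang. Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409, 2026.

[17] Y. Wu, K. Zhou, W. Su. When does model collapse occur in structured interactive learning? arXiv:2605.20151, 2026.

---

**Roadmap.** Appendix A collects standard tools. Appendix B.1 proves estimates for a single text. Appendices B.2, B.3 and B.4 prove the results of Sections 3, 4 and 5. Throughout, we write
$$X_s=Np_s,\qquad Y_s=1+X_s=NP_s,\qquad m_k=k(k+1)/2 .$$
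In one-step computations, a prime marks the updated value and expectations are conditional on the past.

## Appendix A Mathematical Background

### A.1 A Maximal Inequality

Let $\Psi_s,G_s\ge0$ be adapted, with $\Psi_0$ deterministic and $\mathbb E[\Psi_{s+1}|\mathcal F_s]\le\Psi_s+G_s$. Lenglart's inequality [10] states that
$$\mathbb P\Big(\sup_s\Psi_s>\Lambda,\ \ \Psi_0+\sum_sG_s\le a\Big)\le a/\Lambda.\tag{4}$$
To see this, stop at the first $s$ with $\Psi_s>\Lambda$ or $\Psi_0+\sum_{u\le s}G_u>a$, and apply Markov's inequality. The case $G=0$ is Ville's inequality.

Consequently, if $\Psi_0+\sum_sG_s\le\Xi$ on some event, then $\sup_s\Psi_s\le\Xi$ on that event. Neither the event nor $\Xi$ needs to be adapted.

### A.2 Minors of a Wishart Matrix

For $S\subseteq\{1,\dots,d\}$ with $|S|=k\ge1$, put $V_S=(\det\boldsymbol\Sigma_{SS})^{1/2}$. Consider an image update, and condition on $N_i=\nu+1\ge d+1$. The following facts are classical [11, Chapter 3]. The increment $\boldsymbol\mu'-\boldsymbol\mu\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma/(\nu+1))$ is independent of $\nu\boldsymbol\Sigma'\sim\mathrm{Wishart}_d(\boldsymbol\Sigma,\nu)$. Moreover, $(V_S'/V_S)^2$ is distributed as a product of independent variables $\chi^2_{\nu-l+1}/\nu$, $1\le l\le k$.

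The formula $\mathbb E(\chi_n^2)^a=2^a\Gamma(n/2+a)/\Gamma(n/2)$ and Stirling's expansion give, for $|\beta|\le1/2$,
$$\mathbb E(V_S'/V_S)^\beta=1+\frac{\lambda_k(\beta)}\nu+O(\nu^{-2}),\qquad\lambda_k(\beta)=\frac{k\beta^2}4-\frac{m_k\beta}2.\tag{5}$$
For $\beta=1/2$, the left side is less than one for each $\nu$ by Jensen's inequality, and $\lambda_k(1/2)<0$. Hence, for all $\nu\ge d$,
$$\mathbb E(V_S'/V_S)^{1/2}\le1-c/\nu,\qquad\mathbb E(V_S'/V_S)^{-1/2}\le1+C/\nu.\tag{6}$$
Finally, $\sum_{|S|=k}V_S^2$ is the $k$th elementary symmetric polynomial in the eigenvalues of $\boldsymbol\Sigma$. Therefore
$$c\,\sigma_1\cdots\sigma_k\le\max_{|S|=k}V_S\le C\,\sigma_1\cdots\sigma_k.\tag{7}$$

### A.3 Inverse Binomial Moments

For $N_i\sim\mathrm{Binomial}(N,p)$, let $h=\mathbb E[\mathbf 1_{N_i>d}/(N_i-1)]\le1$. Then
$$h\le\frac{CX^2}{Y^3},\qquad\Big|h-\frac1Y\Big|\le\frac C{Y^2},\qquad\mathbb E\frac{\mathbf 1_{N_i>d}}{(N_i-1)^2}\le\frac C{Y^2}.\tag{8}$$
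For $X\le1$, these follow from $h\le\mathbb P(N_i\ge2)\le X^2/2$. For $X\ge1$, they follow from
$$\mathbb E\frac1{N_i+1}=\frac{1-(1-p)^{N+1}}{(N+1)p},\qquad\mathbb E\frac1{(N_i+1)(N_i+2)}\le\frac1{X^2},$$
because $\mathbf 1_{N_i>d}/(N_i-1)$ differs from $1/(N_i+1)$ by at most $C/((N_i+1)(N_i+2))$.

## Appendix B Proofs of Theorems

### B.1 Estimates for a Single Text

Put $b_s=X_sw_s/Y_s^2$ at text updates and $b_s=0$ at image updates.

**Lemma 1 (Text updates).**

*(a) At a text update, for $|\alpha|\le1/2$,*
$$\mathbb E(Y'/Y)^\alpha=1+\tfrac12\alpha(\alpha-1)b+O(bY^{-1/2}),\qquad\mathbb E(Y'/Y)^{\alpha-1}=1+O(Y^{-1/2}).$$

*(b) For fixed $\theta>0$ and any deterministic $J=J_N\ge1$,*
$$\sum_sb_s\min(Y_s/J,\,J/Y_s)^\theta\le\Xi .$$
*In particular, $\sum_sb_sP_s^\theta\le\Xi$.*

*(c) For fixed $c_0>0$, the inequality $p_s\ge c_0$ implies $\min_{u\le s}p_u\ge\Xi^{-1}$.*

*Proof.* Let $\rho=Y'/Y-1$. The increment $Y'-Y$ is a sum of $N$ independent centered variables bounded by one, with total variance $Xw$. Its fourth moment is at most $Xw+3(Xw)^2$. Thus
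$$\mathbb E\rho=0,\qquad\mathbb E\rho^2=b\le1/Y,\qquad\mathbb E\rho^4\le3b/Y,\qquad\mathbb E|\rho|^3\le\sqrt3\,bY^{-1/2}.$$

(a) On $\{\rho\ge-1/2\}$, the second-order Taylor remainder of either power is at most $C|\rho|^3$. On $\{\rho<-1/2\}$, we use $1+\rho\ge1/Y$. The remainder is then at most $CY^{1/2}\rho^4$ for the exponent $\alpha$, and at most $CY^{3/2}\rho^4$ for $\alpha-1$. Taking expectations proves both claims.

(b) We have
$$1+\frac\rho2-\sqrt{1+\rho}=\frac{\rho^2}{2(1+\sqrt{1+\rho})^2}\ge\frac{\rho^2}{4(2+\rho)}.$$
By Cauchy–Schwarz, $\mathbb E[\rho^2/(2+\rho)]\ge b^2/\mathbb E[\rho^2(2+\rho)]\ge b/4$. Hence $\mathbb E\sqrt{Y'}\le(1-b/16)\sqrt Y$. Summing this inequality from the first time that $Y_s<2^{j+1}$ gives
$$\mathbb E\sum_sb_s\mathbf 1\{2^j\le Y_s<2^{j+1}\}\le16\sqrt2\qquad(j\ge0).$$
The weighted sum over $j$ is geometric, so it has bounded expectation. For the last claim take $J=N+1$.

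(c) By Ville's inequality, the martingale $p_s$ falls below $\eta$ and later reaches $c_0$ with probability at most $\eta/c_0$. ∎

**Remark 1.** Suppose that $L=0$ and the covariances are equal. Bounding $r_s$ below by its component of largest weight gives $z_s\le Cp_s$, and hence $b_s\le C/N$. By Lemma 1(a), $P_s^{-1/2}e^{-Cs/N}$ is a supermartingale for a suitable $C$. Ville's inequality gives the comparison stated after Theorem 3.2.

Next, let $h_s$ be the quantity $h$ of Appendix A.3 at image updates, and zero at text updates. Put $A_s=\sum_{u<s}h_u$.

**Lemma 2 (Image updates).** *Let $\vartheta$ be a stopping time. On $\{\vartheta<\infty\}$, for all $s\ge\vartheta$ and all $S$,*
$$\Xi^{-1}e^{-C(A_s-A_\vartheta)}\le\frac{V_{S,s}}{V_{S,\vartheta}}\le\Xi e^{-c(A_s-A_\vartheta)},\qquad\|\boldsymbol\mu_s-\boldsymbol\mu_\vartheta\|\le\Xi\sigma_{1,\vartheta}.$$
*Here $\Xi$ is almost surely finite, and $c$, $C$ and a tail bound for $\Xi$ can be chosen to depend only on $d$. Moreover, $\boldsymbol\mu_s$ converges almost surely.*

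*Proof.* By (6), both $V_{S,s}^{1/2}e^{cA_s}$ and $V_{S,s}^{-1/2}e^{-CA_s}$ are supermartingales. Ville's inequality from time $\vartheta$ gives the first claim.

The mean is a martingale, and
$$\mathbb E[\|\boldsymbol\mu_{s+1}-\boldsymbol\mu_s\|^2|\mathcal F_s]\le h_s\operatorname{tr}\boldsymbol\Sigma_s\le\Xi\sigma_{1,\vartheta}^2\,h_se^{-2c(A_s-A_\vartheta)}.$$
Since $h_s\le1$, these terms sum to at most $\Xi\sigma_{1,\vartheta}^2$. This implies convergence. Applying (4) to $\|\boldsymbol\mu_s-\boldsymbol\mu_\vartheta\|^2/\sigma_{1,\vartheta}^2$ gives the bound on the mean. ∎

Taking $\vartheta=0$ and using (7), we obtain for all $s$
$$\|\boldsymbol\mu_s\|+\sigma_{1,s}\le\Xi,\qquad V_s\ge\Xi^{-1}\sigma_{1,s}^{\,C}.\tag{9}$$
Since $h\le C/Y$, we also obtain
$$s\le\Xi N\ \text{ and }\ \min_{u\le s}p_u\ge\Xi^{-1}\quad\Longrightarrow\quad A_s\le\Xi\ \text{ and }\ \sigma_{d,s}\ge\Xi^{-1}.\tag{10}$$

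The next lemma moves the drift of the image updates onto the text updates, where the two can be compared.

**Lemma 3 (Averaging over the schedule).** *Fix $|\alpha|,|\beta|\le1/2$, $\eta>0$ and $S$ with $|S|=k$. Let $\Phi_s=P_s^\alpha V_{S,s}^\beta$. There are a constant $R_0$ and an adapted process $\Psi_s\in[\Phi_s,C\Phi_s]$ such that, whenever $Y_s>R_0$,*
$$\mathbb E[\Psi_{s+1}-\Psi_s|\mathcal F_s]\le\begin{cases}0&\text{at image updates},\\[2pt]\big(\tfrac12\alpha(\alpha-1)w_s+\kappa\lambda_k(\beta)+\eta\big)\Psi_s/Y_s&\text{at text updates}.\end{cases}$$

*Proof.* Put $\bar\lambda=\lambda_k(\beta)+\eta/(2\kappa)$. Choose a deterministic sequence $\pi_s\ge0$ with increments $\kappa\bar\lambda$ at text updates and $-\bar\lambda$ at image updates. It is periodic because $M\kappa=L$. Set $\Psi_s=\Phi_s(1+\pi_s/Y_s)$.

At an image update, $Y$ does not change. By (5) and (8),
$$\mathbb E\Psi'/\Psi=1+\frac{\lambda_k(\beta)-\bar\lambda}Y+O(Y^{-2})=1-\frac\eta{2\kappa Y}+O(Y^{-2}).$$

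At a text update, $\mathbb E\Psi'/\Phi=\mathbb E(Y'/Y)^\alpha+(\pi'/Y)\,\mathbb E(Y'/Y)^{\alpha-1}$. Lemma 1(a) and $b=w/Y+O(Y^{-2})$ give
$$\mathbb E\Psi'/\Psi=1+\frac{\alpha(\alpha-1)w/2+\kappa\lambda_k(\beta)+\eta/2}{Y}+O(Y^{-3/2}).$$
Both bounds follow for large $R_0$. ∎

For a constant $R\ge2$, define
$$\tau=\inf\{s:Y_s\le R\},\qquad Q_s={\sum_{u<s}}'\frac1{Y_u},\qquad W_s={\sum_{u<s}}'\frac{w_u}{Y_u}\le Q_s .$$
Before $\tau$ we have $p\le P\le2p$, and $w/Y\le2b$ at text updates. Each statement below that involves $\tau$ holds for every sufficiently large constant $R$, with $\Xi$ depending on $R$.

**Lemma 4 (Laws of large numbers).** *Fix $\varepsilon>0$. If $R$ is large enough, then for all finite $s\le\tau$ and all $S$ with $|S|=k$,*
$$\big|\log V_{S,s}+\tfrac12\kappa m_kQ_s\big|\le\varepsilon Q_s+\Xi,\qquad\big|\log P_s+\tfrac12W_s\big|\le\varepsilon Q_s+\Xi .$$

*Proof.* By Lemma 3, the process
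$$\Psi_s\exp\big(-\tfrac12\alpha(\alpha-1)W_s-(\kappa\lambda_k(\beta)+\eta)Q_s\big),$$
stopped at $\tau$, is a supermartingale. It is therefore bounded by $\Xi$. Take $\eta=\theta^2$, and take $(\alpha,\beta)=(0,\pm\theta)$ and $(\pm\theta,0)$ in turn. After taking logarithms and dividing by $\theta$, we obtain both claims with error $C\theta Q_s+\Xi$. Choose $\theta$ small. ∎

With $\varepsilon=\min(\kappa/4,1/2)$, Lemma 4 gives, for $s\le\tau$ and any fixed $\theta>0$,
$$\sigma_{1,s}\le\Xi e^{-\kappa Q_s/4},\qquad P_s\ge\Xi^{-1}e^{-Q_s},\qquad{\sum_{u<\tau}}'\frac{V_u^\theta}{Y_u}\le\Xi.\tag{11}$$
The third bound follows from the first, because $V\le\sigma_1^d$ and the increments $1/Y_u$ of $Q$ are at most one.

### B.2 Proofs of Theorems in Section 3

**Proof of Theorem 3.1.** Almost sure convergence is part of Lemma 2.

*Step 1: truncation.* For text $x_i$, let $\zeta_i$ be the first $s$ with $Q_s\ge\frac14\log N$ or $Y_s\le\sqrt N$. For each $N$ this stopping time is bounded, and $\zeta_i\le\tau$ when $N$ is large. By (11), $P_{\zeta_i}\ge\Xi^{-1}N^{-1/4}$. Hence the second alternative has probability tending to zero. By (11) and Lemma 2, it follows that
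$$\sigma_{1,\zeta_i}\to0,\qquad\boldsymbol\mu_\infty-\boldsymbol\mu_{\zeta_i}\to\mathbf 0\qquad\text{in probability}.\tag{12}$$

*Step 2: an almost harmonic function.* Let $\varphi(v)=\int_0^\infty e^{-a-v/(2a)}\,\mathrm da$. Differentiating twice and substituting $a\mapsto v/(2a)$ gives $2v\varphi''=\varphi$. The integral also shows that $\varphi(0)=1$, that $v^j\varphi^{(j)}(v)$ is bounded for $j\le3$, and that $(v+v^2)\varphi(v)$ is bounded.

Expand $x\mapsto\varphi(vx)$ to second order at $x=1$. The remainder is at most $C|x-1|^3$ for all $x>0$, uniformly in $v$. Therefore
$$\mathbb E\varphi(v\chi^2_\nu/\nu)=\Big(1+\frac v{2\nu}\Big)\varphi(v)+O(\nu^{-3/2}).$$
Since $e^{-v/(2\nu+2)}(1+v/(2\nu))=1+O((v+v^2)/\nu^2)$, we obtain, uniformly in $v\ge0$,
$$e^{-v/(2\nu+2)}\,\mathbb E\varphi(v\chi^2_\nu/\nu)=\varphi(v)+O(\nu^{-3/2}).\tag{13}$$

*Step 3: the joint characteristic function.* Fix $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^d$, and put
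$$f_i(s)=e^{\mathrm i\mathbf u_i^\top\boldsymbol\mu_s(x_i)}\varphi\big(\mathbf u_i^\top\boldsymbol\Sigma_s(x_i)\mathbf u_i\big),\qquad F_s=\prod_if_i(s\wedge\zeta_i).$$
Text updates do not change $F_s$. At an image update, the factors are independent given the counts, and they have modulus at most one. By (13), a refit with $N_i=\nu+1$ changes $f_i$ by $O(\nu^{-3/2})$ in conditional mean. With (8) and Jensen's inequality, this gives
$$\big|\mathbb E[F_{s+1}-F_s|\mathcal F_s]\big|\le C\sum_i\mathbf 1_{s<\zeta_i}Y_s(x_i)^{-3/2}.$$

Each image update has the same value of $Y$ as the next text update. Hence the sum of $1/Y_s$ over image updates before $\zeta_i$ is at most $L(Q_{\zeta_i}+1)\le C\log N$. Since $Y_s>\sqrt N$ before $\zeta_i$, we get $|\mathbb EF_\infty-F_0|\le CN^{-1/4}\log N$.

By (12), the joint characteristic function of the $\boldsymbol\mu_\infty(x_i)$ tends to $F_0$. This is the characteristic function of the claimed limit. ∎

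We now turn separation of the means into a lower bound on self-recognition.

**Lemma 5 (Narrow images are recognized).** *Fix $\varepsilon\in(0,1)$. For every text and all $s$,*
$$z_s\ge(1-\varepsilon)\frac{p_s}{p_s+\Xi V_s}.$$

*Proof.* Let $E_s$ be the Mahalanobis ball of $q_s(\cdot|x_i)$ with mass $\sqrt{1-\varepsilon}$. Its volume is $CV_s(x_i)$ and its diameter is at most $C\sigma_{1,s}(x_i)$. We claim that
$$q_s(E_s|x_j)\le\Xi V_s(x_i)\qquad\text{for all }s\text{ and all }j\ne i.\tag{14}$$

Fix $\eta>0$. By Theorem 3.1, there is $a>0$ such that the limiting means of $x_i$ and $x_j$ are at least $4a$ apart, with probability at least $1-\eta$ for large $N$.

Apply Lemma 2 to each of the two texts at the first time its $\sigma_1$ is at most $\delta$. For a small constant $\delta$, the following then holds with probability at least $1-\eta$: whenever either text has $\sigma_{1,s}\le\delta$, its Mahalanobis ball lies within distance $a$ of its limiting mean.

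On these two events, there are three cases at each time $s$.

- If $\sigma_{1,s}(x_i)>\delta$, then $V_s(x_i)\ge\Xi^{-1}$ by (9), and (14) is immediate.
- If $\sigma_{1,s}(x_j)>\delta$, then the density $q_s(\cdot|x_j)$ is bounded by $1/V_s(x_j)\le\Xi$.
- Otherwise, $E_s$ is at distance at least $2a$ from $\boldsymbol\mu_s(x_j)$. Write $\sigma=\sigma_{1,s}(x_j)$. By (9), the density $q_s(\cdot|x_j)$ is at most $\Xi\sigma^{-C}e^{-2a^2/\sigma^2}\le\Xi$ on $E_s$.

As $\eta$ was arbitrary, (14) follows. Hence $r_s(E_s)\le p_s+\Xi V_s$. By Cauchy–Schwarz,
$$z_s=p_s\int\frac{q_s(\cdot|x_i)^2}{r_s}\ge\frac{p_s\,q_s(E_s|x_i)^2}{r_s(E_s)},$$
which proves the lemma. ∎

**Proof of Theorem 3.2.**

*Step 1: the time to reach $\tau$.* Fix a text, and let $\Xi_1$ be the variable in Lemma 5 for $\varepsilon=1/10$. We count the text updates $s<\tau$ at which $p_s\le1/2$.

If $\Xi_1V\le\sqrt p/10$, then $z\ge0.9\sqrt p/(\sqrt p+0.1)\ge\sqrt p$. So $w\ge\sqrt p/4$, and
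$$b\sqrt P\ge\frac{X^2}{4NY^2}\ge\frac1{16N}.$$
By Lemma 1(b), there are at most $\Xi N$ such updates. At each remaining one, $1/N=P/Y\le\Xi V^2/Y$. By (11), there are at most $\Xi N$ of these as well.

Of any two texts, one has probability at most $1/2$. Hence at least $K-1$ texts have $\tau\le\Xi N$.

For any text with $\tau<\infty$, Ville's inequality and Lemma 1(b) with $J=1$ give
$$\sup_{s\ge\tau}Y_s\le\Xi,\qquad\sum_{s\ge\tau}b_s\le\Xi.\tag{15}$$
The probabilities sum to one. So, with probability tending to one, exactly one text has $\tau=\infty$.

*Step 2: a text with $\tau<\infty$ loses.* The first two bounds in (11) give $\sigma_{1,\tau}\le\Xi N^{-\kappa/4}$. By Lemma 2, $V_s\le\Xi N^{-\kappa/4}$ for all $s\ge\tau$. Together with (15) and Lemma 5, this shows that with probability tending to one,
$$z_s\ge\frac{p_s}{2(p_s+\Xi V_s)}\ge2p_s\qquad\text{for all }s\ge\tau.$$
Then $w_s\ge z_s/2$. At text updates after $\tau$, it follows that
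$$b_s\ge\frac{X_s^2}{\Xi\,Y_s^3\max(1,NV_s)}.\tag{16}$$
Since $\sum_{s\ge\tau}b_s$ is finite and $Y_s,V_s$ are bounded, $X_s\to0$.

Thus, with probability tending to one, the losing texts are exactly the $K-1$ texts with $\tau\le\Xi N$. From now on we absorb the exceptional event into $\Xi$. The bound on $p_s$ is (15), and the winning probabilities follow from $\mathbb Ep_\infty=p_0$.

*Step 3: the image model after $\tau$.* Lemma 2 gives $V_s\le\Xi_2V_\tau e^{-c(A_s-A_\tau)}$. Once $A_s-A_\tau$ reaches $c^{-1}\log_+(\Xi_2NV_\tau)$, we therefore have $NV_s\le1$ forever. From then on, (8) and (16) bound each $h_s$ by $\Xi$ times the value of $b$ at the next text update. Each text update is used at most $L$ times in this way. By (15) and $h_s\le1$,
$$A_\infty-A_\tau\le C\log_+(NV_\tau)+\Xi .$$

The conditional probability of a refit is at most $Nh_s$. So there are finitely many refits, by the conditional Borel–Cantelli lemma. ∎

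By Lemma 2 and (15), Step 3 also shows that a losing text satisfies, for all $\tau\le s\le\infty$,
$$\Big|\log\frac{V_{S,s}}{V_{S,\tau}}\Big|\le C\log_+(NV_\tau)+\Xi,\qquad1\le NP_s\le\Xi.\tag{17}$$
The constant $C$ here depends only on $d$, and not on $R$.

### B.3 Proofs of Theorems in Section 4

The time bound in Theorem 3.2 keeps the winner's density spread out while the other texts decline. This gives a converse to Lemma 5.

**Lemma 6 (Self-recognition compares probability with volume).** *Fix $c_0\in(0,1)$. For a losing text and all $s<\tau$,*
$$w_s\ge c_0\ \Longrightarrow\ V_s\le\Xi P_s,\qquad\qquad w_s\le1-c_0\ \Longrightarrow\ P_s\le\Xi V_s .$$

*Proof.* We have $\tau\le\Xi N$. By Lemma 1(c), the winner always has probability at least $\Xi^{-1}$. By (9) and (10), its mean is bounded by $\Xi$ and its covariance eigenvalues lie in $[\Xi^{-1},\Xi]$ up to time $\tau$.

Let $E_s$ be the Mahalanobis ball of the losing text with mass $1-c_0/2$. By (9), it lies in a ball of radius $\Xi$ about the origin. The winner's component alone therefore gives $r_s\ge\Xi^{-1}$ on $E_s$. The losing text's density is at most $1/V_s$, so
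$$w_s\le z_s\le c_0/2+\Xi p_s/V_s .$$
This proves the first implication.

If $w_s\le1-c_0$, then $p_s\ge c_0/2$ or $z_s\le1-c_0/2$. In the first case, Lemma 1(c) and (10) give $V_s\ge\Xi^{-1}$. In the second, Lemma 5 with $\varepsilon=c_0/4$ gives $p_s\le\Xi V_s$. ∎

**Proof of Theorem 4.1.** Put $g_*=m\gamma=\max(\kappa m,1)$. In Steps 1 and 2 we apply Lemma 3 with $S=\{1,\dots,d\}$ and $\eta=\theta^2$, for a small $\theta>0$. We stop $\Psi$ at $\tau$ and let $G_s$ be the positive part of its conditional drift. It vanishes at image updates. We bound $\sum_sG_s$ on the event that the text loses, and then apply (4).

*Step 1: upper bound on the volume.* Fix $0<g<g_*$, and take $\Phi=(V/P^g)^\theta$. The drift at a text update is at most
$$\frac\theta2\,(gw-\kappa m+C\theta)\frac\Psi Y .$$
If $g<\kappa m$, this is negative for small $\theta$, so $G_s=0$.

Otherwise $\kappa m\le g<1$, and we choose $\theta$ with $C\theta\le\kappa m/2$. Then $G_s>0$ forces $w_s\ge\kappa m/2$. Lemma 6 gives $V_s\le\Xi P_s$, and so
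$$G_s\le Cw_s\Phi_s/Y_s\le\Xi\,b_sP_s^{(1-g)\theta}.$$
By Lemma 1(b), $\sum_sG_s\le\Xi$. In both cases, (4) gives $V_s\le\Xi P_s^g$ for all $s\le\tau$.

*Step 2: lower bound on the volume.* Fix $g>g_*$, and take $\Phi=(P^g/V)^\theta$. The drift at a text update is at most
$$\frac\theta2\,(\kappa m-gw+C\theta)\frac\Psi Y .$$
Since $g>\kappa m$, for small $\theta$ this is positive only if $w_s\le1-c_0$, for some constant $c_0>0$. Lemma 6 then gives $P_s\le\Xi V_s$, and so
$$G_s\le\Xi\,V_s^{(g-1)\theta}/Y_s .$$
Since $g>1$, the sum over text updates is at most $\Xi$ by (11). Hence $V_s\ge\Xi^{-1}P_s^g$ for all $s\le\tau$.

*Step 3: the minors.* Fix a small $\varepsilon>0$. For large $R$, Steps 1 and 2 give
$$|\log V_s-m\gamma\log P_s|\le\varepsilon|\log P_s|+\Xi\qquad(s\le\tau).\tag{18}$$
Lemma 4 then gives $Q_s\le C|\log P_s|+\Xi$. It also gives $|\log V_{S,s}-(m_k/m)\log V_s|\le2\varepsilon Q_s+\Xi$. Therefore
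$$|\log V_{S,s}-m_k\gamma\log P_s|\le C\varepsilon|\log P_s|+\Xi\tag{19}$$
for $s\le\tau$, with $C$ independent of $\varepsilon$ and $R$.

Since $m\gamma\ge1$, (18) implies $NV_\tau\le\Xi N^\varepsilon$. Hence (17) extends (19) to all $s\le\infty$.

*Step 4: the eigenvalues.* By (7), the estimate (19) also holds with $\sigma_{1,s}\cdots\sigma_{k,s}$ in place of $V_{S,s}$. Subtract the estimates for $k$ and $k-1$, and use $m_k-m_{k-1}=k$. As $\varepsilon$ was arbitrary, (3) follows. ∎

**Proof of Corollary 4.2.** The winner has $\tau=\infty$. It has $Y_s\ge N/\Xi$ at all times, and $|Y_s-N|\le\Xi$ for $s\ge\Xi N$. At macro time $t$, its clock therefore satisfies $|Q-Mt/N|\le\Xi+\Xi t/N^2$.

Fix $\eta>0$. Lemma 4 with $k=1$, together with $\sigma_1\le D\le d\sigma_1$, gives
$$\Big|\log D(\text{winner})+\frac{Lt}{2N}\Big|\le\frac{\eta t}N+\Xi .$$
For $t\ge\Xi N$, Theorems 3.2 and 4.1 give
$$|\log D(\text{loser})+\gamma\log N|\le\eta\log N+\Xi .$$
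The leading terms agree at $t=t_*$. Taking $\eta$ small in terms of $\varepsilon$ proves both claims. ∎

### B.4 Proofs of Theorems in Section 5

**Proof of Theorem 5.1.** Let $J=J_N\ge R$ be deterministic, and let $\tau_J\le\tau$ be the first $s$ with $Y_s\le J$. We first show that a losing text satisfies
$$\Xi^{-1}\le P_{\tau_J}/V_{\tau_J}\le\Xi.\tag{20}$$
This is trivial if $\tau_J=0$, so assume $Y_0>J$.

*Step 1: two Lyapunov functions.* Put
$$\Phi_s^\pm=(J/Y_s)^{\theta^2}(P_s/V_s)^{\pm\theta}.$$
Their initial values are bounded. Up to a deterministic factor, they have the form in Lemma 3 with $\alpha=\pm\theta-\theta^2$ and $\beta=\mp\theta$. With $\eta=\theta^2$, the corresponding processes $\Psi^\pm$ have nonpositive drift at image updates before $\tau_J$. At text updates, their drifts are at most
$$\frac\theta2\big(\pm(\kappa m-w)+C\theta\big)\frac{\Psi^\pm}Y .$$
Let $c_0=\frac12\min(\kappa m,1-\kappa m)$, and choose $\theta$ small with $C\theta\le c_0/2$. Let $G_s$ be the positive part of the drift of $\Psi^++\Psi^-$, stopped at $\tau_J$.

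*Step 2: where the drift can be positive.* We claim that $G_s>0$ implies $\Xi^{-1}\le P_s/V_s\le\Xi$. There are three cases.

- If $|w-\kappa m|\le c_0$, then $c_0\le w\le1-c_0$, and Lemma 6 gives both bounds.
- If $w<\kappa m-c_0$, then Lemma 6 gives $P\le\Xi V$. The drift of $\Psi^-$ is at most $-\theta c_0\Psi^-/(4Y)$, and that of $\Psi^+$ is at most $\theta\Psi^+/Y$. A positive sum forces $\Phi^+\ge c\,\Phi^-$, that is, $P\ge cV$.
- If $w>\kappa m+c_0$, then Lemma 6 gives $V\le\Xi P$. The same comparison, with the two processes exchanged, gives $V\ge cP$.

*Step 3: summation.* When $G_s>0$, Step 2 and Lemma 5 give $z_s\ge\Xi^{-1}$. Hence
$$\frac1{Y_s}\le\Xi\,\frac{w_s+p_s}{Y_s}\le\Xi\Big(b_s+\frac1N\Big),\qquad G_s\le\Xi\,(J/Y_s)^{\theta^2}\Big(b_s+\frac1N\Big).$$
Before $\tau_J$ we have $J/Y_s<1$, and $\tau_J\le\Xi N$. So Lemma 1(b) gives $\sum_sG_s\le\Xi$. By (4), $\Phi^\pm_{\tau_J}\le\Xi$. Since $J/Y_{\tau_J}\ge1$, this proves (20).

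*Step 4: conclusion.* Taking $J=R$ gives $\Xi^{-1}\le NV_\tau\le\Xi$. By (17), both $NV_s$ and $NP_s$ then lie in $[\Xi^{-1},\Xi]$ for all $\tau\le s\le\infty$. This proves the statement about $V_\infty$. It also covers $T$ when $1+N\delta_N<R$, since then $T\ge\tau$. Otherwise $T=\tau_J$ for $J=1+N\delta_N$, and (20) applies. ∎

**Proof of Theorem 5.2.** The ratio in the statement equals $W_T/Q_T$. Fix a small $\varepsilon>0$, and take $R$ large enough for Lemma 4 and (18). Since $N\delta_N\to\infty$, we have $T\le\tau$ for large $N$.

Put $\ell=\log(1/P_T)$. Then $\ell\ge-\log(\delta_N+1/N)\to\infty$. Lemma 4 and (18) give
$$\Big|Q_T-\frac{2\gamma}\kappa\,\ell\Big|\le C\varepsilon\ell+\Xi,\qquad|W_T-2\ell|\le C\varepsilon\ell+\Xi .$$
As $\varepsilon$ was arbitrary, $W_T/Q_T\to\kappa/\gamma=\min(1,\kappa m)$ in probability. ∎
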